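# Zipf's Law and Entropy Loss for Context-Free Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** Harremoës and Topsøe showed that a distribution is the attractor of a model with entropy loss exactly when it has finite entropy and is *hyperbolic*, a weak form of Zipf's law. They proposed such distributions as ideal languages. We ask whether a grammar can produce one, and answer the question for context-free grammars with no restriction on ambiguity.

Every stochastic context-free grammar with infinitely many sentences obeys the Zipf–Mandelbrot law: if $q_i$ is the probability of the $i$'th most likely sentence, then $\log(1/q_i)/\log i$ converges to an exponent in $[1,\infty]$. The exponent is 1 if and only if the entropy is infinite, and in that case $q_i\ge c/(i\log^{3/2}i)$ infinitely often. So no such source is ideal.

More generally, give a sentence a probability proportional to the $\beta$'th power of its total weight in a weighted context-free grammar, times a product of letter weights. Ideal distributions of this form exist if and only if $\beta\notin[0,1]$. Ideal distributions of this form with finite mean sentence length exist if and only if $\beta\notin[0,\frac43]$. All of them depend on ambiguity.

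**Keywords:** Maximum Entropy, Entropy Loss, Partition Function, hyperbolic distributions, Zipf's law, context-free grammars, ambiguity, edge-isoperimetric inequality.

## 1 Ideal languages – overview and a generic example

On an infinite alphabet the Maximum Entropy Principle may fail to select a distribution. In a convex model with bounded entropy, consistent distributions whose entropies approach the supremum converge to a single distribution, the *attractor*. But the entropy of the attractor can be smaller than the supremum. This is *entropy loss*.

Harremoës and Topsøe [11] determined the attractors for which this can happen. A distribution with point probabilities $p_1\ge p_2\ge\cdots$ is *hyperbolic* if, for every $a>1$, the inequality $p_i\ge i^{-a}$ holds infinitely often. By [11, Theorem 8.4], a distribution with finite entropy is the attractor of some model with entropy loss if and only if it is hyperbolic. We call a hyperbolic distribution with finite entropy *ideal*. The name comes from the last section of [11], where such a distribution describes a language whose speakers can raise their bit rate at will while hardly changing the frequencies.

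The outcomes in [11] have no inner structure, so it remains to be seen whether the rules of a language can produce an ideal distribution. We therefore let the outcomes be strings generated by a grammar. We call them *sentences*, although they may equally well be words built from morphemes.

Consider the rules $S\to SS\mid\mathtt a\mid\mathtt b$ with probabilities $\frac12,\frac14,\frac14$. The number of derivations of a string $w$ of length $n$ is a Catalan number, and its probability satisfies $Q(w)\asymp2^{-n}n^{-3/2}$. Thus
$$q_i\asymp\frac1{i\log^{3/2}i}.\tag{1.1}$$
Zipf's law holds, but the entropy is infinite. Now sharpen the preferences of the grammar and compensate by a factor for each letter:
$$P(w)\propto Q(w)^\beta\,2^{(\beta-1)n}\asymp2^{-n}n^{-3\beta/2}.\tag{1.2}$$
For $\beta>\frac43$ this distribution is ideal and has finite mean length.

We shall see that this example is extremal. Let $W(w)$ be the total weight of the derivations of $w$ in a weighted context-free grammar, and let $L=\{W>0\}$ be its language. Let $E$ be *additive*, i.e. $E(w)$ is a sum of real costs of the letters of $w$. A probability distribution of the form
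$$P(w)\propto W(w)^\beta e^{-E(w)};\quad w\in L\tag{1.3}$$
is said to have *order* $\beta$. Order 1 gives the distributions of stochastic grammars. Order 0 gives the Gibbs distributions on a context-free language. The other orders arise when the code length of a stochastic grammar is used as an energy function together with letter counts.

Our results are the following.

- A hyperbolic distribution of order $\beta\in[0,1]$ has infinite entropy. Infinitely many of its probabilities are at least as large as in (1.1), up to a constant (Theorem 5.1).
- Ideal distributions of order $\beta$ exist exactly for $\beta\notin[0,1]$, and with finite mean length exactly for $\beta\notin[0,\frac43]$ (Theorem 6.1).
- Every stochastic context-free grammar with an infinite language obeys the Zipf–Mandelbrot law, possibly with exponent $\infty$. The exponent is 1 exactly when the entropy is infinite (Theorem 7.1).

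Power laws for Markov sources go back to Mandelbrot [15], with precise forms in Conrad and Mitzenmacher [7] and in Bochkarev and Lerner [4]. Rank and probability for stochastic context-free grammars are discussed by Kracht [13]. Chi [6] studies entropy and Gibbs distributions on derivation trees.

For trees, and hence for unambiguous grammars, partition functions solve polynomial equations, cf. Kuich [14]. The extremal role of the exponent $\frac32$ is then known from Banderier and Drmota [3]. But the observer sees sentences, and for an ambiguous grammar no such equations are available for $\sum W(w)^\beta$. Already the counting series may be transcendental, cf. Flajolet [8].

We use inequalities instead. Cutting a tree at marked nodes to obtain a differential inequality is an idea from statistical mechanics, cf. Aizenman and Newman [2] and Bovier, Fröhlich and Glaus [5]. To connect it with entropy we use the edge-isoperimetric inequality of the cube.

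Sections 2 and 3 contain preparations. Sections 4 and 5 treat length and code length, and Sections 6 and 7 draw the conclusions. A fact about algebraic series is placed in an appendix.

## 2 Information theoretical and grammatical preliminaries

Logarithms are natural. The letters $C$ and $c$ denote positive constants which depend on the grammar and on fixed parameters, and which may change from line to line.

Let $P$ be a distribution with infinite support, let $\kappa=-\log P$ be its adapted code, and put $\Omega(t)=\#\{\kappa\le t\}$. By [11, Appendix], the abscissa of convergence of $Z(b)=\sum P(w)^b$ is
$$\gamma=\limsup_{t\to\infty}\frac{\log\Omega(t)}t=\limsup_{i\to\infty}\frac{\log i}{\log(1/p_i)}\in[0,1].\tag{2.4}$$
Thus $P$ is hyperbolic if and only if $\gamma=1$. Infinite entropy implies $\gamma=1$, cf. [11, Theorem 8.2].

A distribution on strings over a finite set of letters has an *exponential tail* if $\sum P(w)e^{s|w|}<\infty$ for some $s>0$. It is then not hyperbolic, because Hölder's inequality gives
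$$\sum P(w)^{1-\delta}\le\Big(\sum P(w)e^{s|w|}\Big)^{1-\delta}\Big(\sum e^{-s|w|(1-\delta)/\delta}\Big)^\delta,$$
and this is finite for small $\delta>0$.

A *grammar* has finitely many nonterminals, among them the start symbol $S$, and finitely many rules $X\to YY'$ and $X\to\mathtt x$ with positive weights. Every nonterminal is assumed to occur in some derivation tree with root $S$. We disregard the empty string. Any weighted context-free grammar which gives finite weight to each string can be brought to this form by the usual elimination of empty and unit rules, cf. [1]. In examples we use rules of other shapes freely.

The weight $\omega(\tau)$ of a tree $\tau$ is the product of the weights of its rules. Let $W_X(y)$ be the total weight of the trees with root $X$ and yield $y$, and put $W=W_S$. A *context* is a tree in which one leaf, the *open leaf*, is an unexpanded nonterminal. Let $W_{XY}(u,v)$ be the total weight of the contexts with root $X$ and yield $uYv$. The trivial context has weight 1.

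The *span* of a node is the interval of leaves below it. Different nonterminal nodes of a tree have different spans. So grafting at a given span is injective, and
$$W_{XY}(u,v)W_Y(y)\le W_X(uyv),\qquad W_{XY}(u,v)W_{YU}(u',v')\le W_{XU}(uu',v'v).\tag{2.5}$$
For each $X$ fix strings $y_X,u_X,v_X$ with $W_X(y_X)>0$ and $W_{SX}(u_X,v_X)>0$, where $u_S$ and $v_S$ are empty. Every piece of a tree can then be *completed* to a sentence:
$$W_X(y)\le C\,W(u_Xyv_X),\qquad W_{XY}(u,v)\le C\,W(u_Xu\,y_Y\,vv_X).\tag{2.6}$$

A grammar is *stochastic* if the rule weights for each nonterminal sum to 1 and the resulting branching process terminates almost surely. Each $W_X$ is then a probability distribution. If $\sum_wW(w)<\infty$, the grammar can be made stochastic while $W$ changes only by a constant factor, cf. [6], [17]. To do so, put $M_X=\sum_yW_X(y)$, and multiply the weight of $X\to YY'$ by $M_YM_{Y'}/M_X$ and that of $X\to\mathtt x$ by $1/M_X$.

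For $\beta\ne0$, the factor $e^{-E}$ in (1.3) can be absorbed in the rule weights. Consequently, **a distribution of order $\beta\in\,]0,1]$ is proportional to $W^\beta$ for a stochastic grammar.**

We classify nonterminals in two ways. First, $X$ is *thin* if it generates at most one string of each length, and *thick* otherwise.

Secondly, for a stochastic grammar let $\gamma_X$ be the abscissa of convergence of $\sum_yW_X(y)^b$, and put $\gamma=\gamma_S$. By (2.5),$$\gamma_Y\le\gamma_X\quad\text{whenever }Y\text{ can occur below }X.$$
We call $X$ *wild* if $\gamma_X=\gamma$, and *tame* otherwise. All nodes below a tame node are tame. If $\gamma>0$, we fix $b_0\in\,]0,\gamma[$ such that
$$\sum_yW_T(y)^{b_0}<\infty\quad\text{for every tame }T.\tag{2.7}$$

## 3 Thick nonterminals, further preparations

Wherever a thick nonterminal occurs, a sentence can be altered without changing its length. This must cost entropy, and we need two forms of that principle.

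The first uses the edge-isoperimetric inequality, cf. Hart [12]: a set of $m$ vertices of a discrete cube spans at most $\frac12m\log_2m\le m\log m$ edges.

**Lemma 3.1.** *Let $y_0\ne y_1$ be strings of the same length $\ell$. Let $g\ge0$ be a function on strings with $\sum g\le1$. Then*
$$\sum_{u,v}\min\{g(uy_0v),g(uy_1v)\}\le\ell\sum_wg(w)\Big(1+\log\frac1{g(w)}\Big).\tag{3.8}$$

*Proof.* Regard the pair $(u,v)$ as an edge joining $uy_0v$ and $uy_1v$. Consider the edges for which $|u|$ has a given residue modulo $\ell$. They switch disjoint blocks between $y_0$ and $y_1$, so they form a disjoint union of cubes. Summing over cubes and residues, we see that a finite non-empty set $A$ of strings spans at most $\ell|A|\log|A|$ edges.

The set $A_x=\{g>x\}$ has at most $1/x$ elements. The left side of (3.8) is the integral over $x\in\,]0,1[$ of the number of edges spanned by $A_x$. Hence it is at most
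$$\ell\int_0^1|A_x|\log\frac1x\,dx=\ell\sum_w\int_0^{g(w)}\log\frac1x\,dx,$$
which is the right side. □

If $Y$ is thick, the second inequality of (2.6) holds with either of two strings of equal length in place of $y_Y$. So (3.8) bounds sums over contexts with open leaf $Y$ by an entropy. No bound on the length of the sentences is needed.

**Lemma 3.2.** *Let $Y$ be a thick nonterminal of a stochastic grammar, and let $N_Y$ be the number of nodes labelled $Y$ in the random tree. For every sentence $w$ and every $k$,*
$$\Pr(N_Y\ge k\text{ and the yield is }w)\le Ce^{-ck}.$$

*Proof.* Choose trees $\tau_0,\tau_1$ with root $Y$ whose yields are different and of the same length $\ell$. Let $M$ be the number of nodes whose subtree is $\tau_0$ or $\tau_1$. These subtrees are disjoint, and switching one of them does not create or destroy another.

Condition on the tree with these subtrees blanked out. The $M$ choices are then independent, and different choices give different sentences. So the conditional probability of $w$ is at most $\varrho^M$ for a constant $\varrho<1$.

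It remains to show that $M$ is large when $N_Y$ is. Generate the tree depth first. Start a *trial* whenever a node labelled $Y$ is reached and no trial is running. The trial succeeds when the subtree of that node is completed as $\tau_0$ or $\tau_1$. It fails as soon as this has become impossible.

A trial involves a bounded number of nodes. Given the past, it succeeds with probability $\omega(\tau_0)+\omega(\tau_1)>0$. If $N_Y\ge k$, at least $ck$ trials take place. Chernoff's bound therefore gives $\Pr(N_Y\ge k,\ M<c'k)\le Ce^{-ck}$ for some $c'>0$. The two estimates together prove the lemma. □

## 4 The length of a sentence

We begin with the length, which can be handled for all non-negative orders at once.

**Theorem 4.1 (gap for the length).** *Let $P$ have order $\beta\ge0$, and put $\sigma=\frac32\max\{1,\beta\}$. If*
$$P(|w|\ge N)=o(N^{1-\sigma})\quad\text{as }N\to\infty,$$
*then $P$ has an exponential tail.*

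*Proof.* Put $r=\max\{1,\beta\}$ and $\alpha=\beta/r\in[0,1]$. Define $f=W^\alpha e^{-E/r}$ on $L$ and $f=0$ elsewhere. Then $P\propto f^r$.

*Splitting a sentence.* Let $w\in L$ have length $n\ge3$. A *split* $\pi$ of $w$ consists of a rule $X\to YY'$ and a factorization $w=uyy'v$ such that
$$D_\pi=W_{SX}(u,v)\,\omega(X\to YY')\,W_Y(y)\,W_{Y'}(y')>0.$$
This is the total weight of the trees for $w$ which have a node of that description, so $D_\pi\le W(w)$. Let $\ell(\pi)$ be the smaller of $|y|$ and $|y'|$. Call $\pi$ *central* if $|yy'|>n/3$ and $\max\{|y|,|y'|\}<2n/3$.

In any tree for $w$, walk down from the root, always passing to a child with the longer yield. Each step reduces the length by the value of $\ell$ at the node which is left. The steps which take the length from at least $2n/3$ to at most $n/3$ are all central. Hence
$$W(w)\le\frac3n\sum_{\pi\text{ central}}\ell(\pi)D_\pi .$$
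Multiply by $W(w)^{\alpha-1}$ and use $W(w)^{\alpha-1}D_\pi\le D_\pi^\alpha$.

Let $w_1,w_2,w_3$ be the completions, according to (2.6), of the context, the longer child and the shorter child. Since $E$ is additive, we obtain
$$f(w)\le\frac Cn\sum_{\pi\text{ central}}\ell(\pi)f(w_1)f(w_2)f(w_3).\tag{4.9}$$
In a central split all three pieces are shorter than $2n/3$. The longer child has length greater than $n/6$, and so has at least one of the other two pieces.

*Comparing scales.* Put $\vartheta=5/4$ and $B_j=\{w:\vartheta^j\le|w|<\vartheta^{j+1}\}$. Let $\|f\|_j$ be the $\ell^r$-norm of $f$ on $B_j$, and put
$$\xi_j=\vartheta^{j(3/2-1/r)}\|f\|_j .$$
Then $\xi_j^r$ is proportional to $\vartheta^{j(\sigma-1)}P(B_j)$, so the hypothesis gives $\xi_j\to0$.

Consider the terms of (4.9) with $w\in B_j$, $w_1\in B_h$, $w_2\in B_i$ and $w_3\in B_k$. There is a constant $j_0$ such that, for $j\ge j_0$, the only indices which occur satisfy
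$$h,i,k<j,\qquad i\ge j-10,\qquad\max\{h,k\}\ge j-10.\tag{4.10}$$

For a given $w$ there are at most $C\vartheta^{2h+k}$ such splits. Indeed, a split is determined by $|u|$, $|v|$, $\ell(\pi)$ and finitely many further choices. A given triple $(w_1,w_2,w_3)$ comes from at most $C\vartheta^h$ pairs $(w,\pi)$, since only $|u|$ and finitely many further choices are needed to recover the pair.

By Hölder's inequality, the $\ell^r$-norm of the contribution of these terms is at most
$$C\vartheta^{k-j}\,\vartheta^{(2h+k)(1-1/r)}\,\vartheta^{h/r}\,\|f\|_h\|f\|_i\|f\|_k .$$
Minkowski's inequality now gives, with summation over the range (4.10),
$$\xi_j\le C\sum\vartheta^{(h-j)/2}\vartheta^{(k-j)/2}\,\xi_h\xi_i\xi_k .$$
Summing the geometric series, we find a constant $C_0$ such that
$$\xi_j\le C_0\Big(\max_{i<j}\xi_i\Big)\Big(\max_{j-10\le i<j}\xi_i\Big)^2;\quad j\ge j_0.\tag{4.11}$$

*Changing the energy.* Let $\xi_j'$ be defined like $\xi_j$, but with $E(w)$ replaced by $E(w)-s|w|$. The derivation of (4.11) did not use summability. So (4.11) holds for $\xi'$ too, with $C_0$ and $j_0$ independent of $s\in[0,1]$.

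Put $M=1+\sup\xi_j$, and choose $\varepsilon\in\,]0,1]$ with $2C_0M\varepsilon\le1$. Choose $J\ge j_0+10$ such that $\xi_i\le\varepsilon/2$ for $i\ge J-10$. Finally choose $s>0$ so small that $\xi_i'\le2\xi_i$ for all $i<J$.

By (4.11) and induction, $\xi_j'\le2C_0M\varepsilon^2\le\varepsilon$ for all $j\ge J$. Therefore
$$\sum_{w\in B_j}P(w)e^{s|w|}\le C\vartheta^{-j(\sigma-1)},$$
and this is summable in $j$. □

The exponent $\sigma$ cannot be lowered. For $\beta\ge1$ this is shown by (1.2). For $\beta\le1$, take the unambiguous grammar $S\to\mathtt aSS\mid\mathtt b$ with unit weights and $P(w)\propto2^{-|w|}$. This distribution has every order, and $P(|w|\ge N)\asymp N^{-1/2}$.

## 5 Hyperbolic distributions

Theorem 4.1 does not decide whether a distribution is ideal, because a long sentence need not carry much information. The grammar $S\to SS\mid\mathtt a$ with probabilities $\frac12,\frac12$ has infinite mean length and finite entropy. We now work with the code length itself.

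**Theorem 5.1 (gap for the code length).** *Let $P$ be a hyperbolic distribution of order $\beta\in[0,1]$, with adapted code $\kappa$ and ordered probabilities $p_i$. Then*
$$\limsup_{t\to\infty}\sqrt t\;P(\kappa>t)>0.\tag{5.12}$$
*In particular, $H(P)=\infty$ and $\limsup_i\,p_i\,i\log^{3/2}i>0$.*

*Proof.* We first derive the last assertions from (5.12). Finite entropy would give $P(\kappa>t)=o(1/t)$. And if $p_i=o(1/(i\log^{3/2}i))$, then
$$P(\kappa>t)\le e^{t/2}e^{-t}+\sum_{i>e^{t/2}}p_i=o(t^{-1/2}).$$
Both contradict (5.12).

*Order zero.* By the pumping lemma, every long sentence has the form $xuyvx'$, where $uv$ is non-empty and of bounded length and $xu^myv^mx'\in L$ for all $m\ge0$. Summability of $e^{-E}$ forces $E(uv)>0$. Only finitely many strings $uv$ occur, so induction on the length gives $\kappa(w)\ge c|w|-C$.

Since $P$ is hyperbolic, it has no exponential tail. Theorem 4.1 with $\sigma=\frac32$ now gives (5.12).

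From here on, $0<\beta\le1$ and $P\propto W^\beta$ for a stochastic grammar. As $P$ is hyperbolic, $\gamma=\beta$. By (2.6), $\sum_yW_X(y)^\beta<\infty$ for every $X$. Lemma A.1(ii) therefore shows that every wild nonterminal is thick.

*Reduced trees.* In a tree with a wild root, replace each maximal subtree with a tame root $T$ by a leaf which carries $T$ and the yield $y$. Give this leaf the weight $W_T(y)$. The weight $\omega(\tau)$ of the resulting *reduced tree* is the product of its rule weights and leaf weights. Reduced contexts, with wild root and wild open leaf, are defined in the same way.

For $a>0$ let $V_a(X;y)$ and $V_a(X,Y;u,v)$ be the sums of $\omega(\tau)^a$ over the reduced trees and contexts with the indicated labels and yields. For $a=1$ these sums are $W_X(y)$ and $W_{XY}(u,v)$. Consequently,
$$V_a\le V_1^a\quad\text{for }a\ge1,\qquad V_a\ge V_1^a\quad\text{for }a\le1.\tag{5.13}$$

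Choose $s_0\in\,]0,1[$ with $\beta(1-s_0)>b_0$. By (2.7),
$$\theta=\sum_{T\text{ tame}}\ \sum_y\Big(1+\log\frac1{W_T(y)}\Big)W_T(y)^{\beta(1-s_0)}<\infty .$$
Fix $n$. For $|a-1|\le s_0$ define the finite sums
$$F(a)=1+\theta+\sum_{X\text{ wild}}\ \sum_{|y|\le n}V_a(X;y)^\beta,$$
$$G(a)=\sum_{X,Y\text{ wild}}\ \sum_{|uv|\le n}V_a(X,Y;u,v)^\beta .$$
The trivial context shows that $G\ge1$. We claim that there is a constant $C_1$, independent of $n$, such that
$$|F'|\le C_1GF^2,\qquad|G'|\le C_1G^3F^2.\tag{5.14}$$

*Proof of (5.14).* Write $\log(1/\omega(\tau))=\sum_\nu\varphi(\nu)$, where $\nu$ runs through the expanded nodes of $\tau$. Here $\varphi(\nu)$ is minus the logarithm of the product of the rule weight at $\nu$ and the weights of the tame children of $\nu$. Thus $\varphi(\nu)$ is at most $C$ times the product of the numbers $1+\log(1/W_T(y))$ for these children.

Cut $\tau$ at the marked node $\nu$. There are three cases. In a context, the *spine* is the path from the root to the open leaf.

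1. If $\tau$ is a tree, we get the context above $\nu$, the rule at $\nu$, and at most two trees.
2. If $\tau$ is a context and $\nu$ is on the spine, we get the context above $\nu$, the rule at $\nu$, one context and one tree.
3. If $\tau$ is a context and $\nu$ is off the spine, let $\nu'$ be the last ancestor of $\nu$ on the spine. We get the rules at $\nu'$ and $\nu$, at most two trees below $\nu$, and three contexts. These are the context above $\nu'$, the one from a child of $\nu'$ to the open leaf, and the one from the other child to $\nu$.

All the contexts obtained have wild roots and wild open leaves. A tame leaf counts as a tree.

Let $\pi$ record the case, the rules, the left-right arrangement, and the labels and yields of the pieces. Then $\pi$ determines $\varphi(\nu)$, which we denote by $\varphi(\pi)$. Let $D_\pi$ be the sum of $\omega(\tau)^a$ over the pairs $(\tau,\nu)$ with record $\pi$. It is a product with one factor for each rule and each piece. A rule contributes a factor at most 1, a wild piece contributes its $V_a$, and a tame leaf contributes $W_T(y)^a$.

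Let $V$ be one of the positive quantities $V_a(X;y)$ or $V_a(X,Y;u,v)$, and let $\pi$ be a record belonging to it. The record fixes the span of $\nu$, so each $\tau$ contributes at most once to $D_\pi$. Hence $D_\pi\le V$. Because $\beta\le1$,
$$\Big|\frac d{da}V^\beta\Big|=\beta V^{\beta-1}\sum_\pi\varphi(\pi)D_\pi\le\sum_\pi\varphi(\pi)D_\pi^\beta .$$

Now sum over all $V$. The sum over $\pi$ is bounded by a product of sums over the pieces, each of which has length at most $n$. Each context contributes at most $G$. Each tree contributes at most $F$, the logarithmic factors being included in $\theta$. The three cases give $CGF^2$, $CG^2F$ and $CG^3F^2$. This proves (5.14).

*A lower bound for contexts.* For $0<s\le s_0$ put
$$\Gamma(s)=\sum_{X,Y\text{ wild}}\ \sum_{u,v}W_{XY}(u,v)^{\beta(1+s)}\ge1,$$
and let
$$F_0=1+\theta+\sum_{X\text{ wild}}\sum_yW_X(y)^\beta<\infty .$$
By (5.13), $G(1+s)\le\Gamma(s)$ and $F(1+s)\le F_0$ for every $n$.

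Suppose that $64C_1F_0^2\,s\,\Gamma(s)^2<1$. Let $a$ decrease from $1+s$ to $1-s$. As long as $G\le2\Gamma(s)$ and $F\le2F_0$, (5.14) bounds the total changes of $G$ and $F$ by
$$64C_1F_0^2\,s\,\Gamma(s)^3<\Gamma(s)\quad\text{and}\quad16C_1F_0^2\,s\,\Gamma(s)<F_0,$$
respectively. By continuity, the two bounds on $G$ and $F$ persist on the whole interval.

Thus $F(1-s)\le2F_0$ for every $n$. By (5.13), $\sum_wW(w)^{\beta(1-s)}<\infty$, which contradicts $\gamma=\beta$. We conclude that
$$\Gamma(s)\ge c\,s^{-1/2};\quad0<s\le s_0.\tag{5.15}$$

*An upper bound for contexts.* Wild nonterminals are thick. So (2.6) and Lemma 3.1, applied with $g=P^{1+s}$, give
$$\Gamma(s)\le C\sum_wP(w)(1+\kappa(w))e^{-s\kappa(w)}\le C\Big(1+\int_0^\infty e^{-st}P(\kappa>t)\,dt\Big).$$
If (5.12) failed, the right side would be $o(s^{-1/2})$ as $s\to0$, contrary to (5.15). □

The example at the end of Section 4 shows that the exponents in Theorem 5.1 are best possible for every $\beta\in[0,1]$.

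## 6 Loss of entropy

We can now say which orders admit an ideal language.

**Theorem 6.1 (the two thresholds).** *Let $\beta$ be a real number.*

(i) *An ideal distribution of order $\beta$ exists if and only if $\beta\notin[0,1]$.*

(ii) *An ideal distribution of order $\beta$ with finite mean length exists if and only if $\beta\notin[0,\frac43]$.*

(iii) *If the grammar is unambiguous, no distribution of the form (1.3) is ideal.*

*Proof.* Theorem 5.1 excludes the orders in $[0,1]$. If $0\le\beta\le\frac43$, then $\sigma\le2$, and finite mean length gives $P(|w|\ge N)=o(1/N)$. By Theorem 4.1 the distribution has an exponential tail, so it is not hyperbolic.

For an unambiguous grammar, $W^\beta$ is the weight function obtained by raising the rule weights to the power $\beta$. So every distribution (1.3) has order 1, and (iii) follows.

It remains to give examples. For $\beta>\frac43$ we have (1.2).

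For $\beta<0$, choose an integer $d$ with $d|\beta|>2$. Use the rules $X_i\to\mathtt aX_i\mid\mathtt bX_i\mid X_{i+1}$ for $0\le i\le d$, with unit weights. Here $S=X_0$, and $X_{d+1}$ derives only the empty string. Every string of length $n$ has weight $\binom{n+d}d$. With $E(w)=|w|\log2$ we get $P(w)\asymp2^{-n}n^{d\beta}$. This is ideal and has finite mean length.

Finally, let $\beta>1$ be arbitrary. Choose $b\in\,]1,\beta[$ and then $j\ge2$ such that $\alpha=2^{-j}$ satisfies $(b-1)/\alpha>2$. Take the rule $T_0\to\mathtt d$ with weight 1, and for $1\le i\le j$ the rules
$$T_i\to T_iT_i\mid T_{i-1}$$
with weights $\frac12,\frac12$. The generating functions of the lengths satisfy $(1-h_i)^2=1-h_{i-1}$. Therefore $h_j(z)=1-(1-z)^\alpha$.

Let $\mu_K$ be the distribution of the sum of $K$ independent lengths with this generating function. We need the estimates
$$cK^{-1-1/\alpha}\le\max_n\mu_K(n)\le CK^{-1/\alpha};\quad K\ge1.\tag{6.16}$$

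For the upper bound, put $\zeta=(1-e^{ix})^\alpha$ with $|x|\le\pi$. Then $|\arg\zeta|\le\pi/8$ and $c|x|^\alpha\le|\zeta|\le2^{1/4}$. Hence $|1-\zeta|^2\le1-|\zeta|/2$, and Fourier inversion gives
$$\mu_K(n)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-cK|x|^\alpha}dx\le CK^{-1/\alpha}.$$
For the lower bound, a single length exceeds $m$ with probability $\prod_{i\le m}(1-\alpha/i)\le m^{-\alpha}$. So the sum is at most $K(2K)^{1/\alpha}$ with probability at least $\frac12$.

Add the rules
$$S\to\mathtt aST_j\mid\mathtt bST_j\mid\mathtt c$$
with weights $2^{-1/\beta}$, $2^{-1/\beta}$ and 1. For $u\in\{\mathtt a,\mathtt b\}^K$ we have
$$W(u\,\mathtt c\,\mathtt d^n)=2^{-K/\beta}\mu_K(n).$$
By (6.16), $\sum_n\mu_K(n)^b\le CK^{-(b-1)/\alpha}$. It follows that
$$\sum_wW(w)^\beta\big(1+|\log W(w)|\big)\le C\sum_{K\ge0}(1+K)\sum_n\mu_K(n)^b<\infty .$$
So $P\propto W^\beta$ is a distribution with finite entropy. For every $\delta\in\,]0,1[$,
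$$\sum_wW(w)^{\beta(1-\delta)}\ge\sum_K2^{\delta K}\max_n\mu_K(n)^{\beta(1-\delta)}=\infty$$
by (6.16). Hence $P$ is hyperbolic. □

By [11, Theorem 8.4], each of these examples is the attractor of a model with entropy loss. The same theorem turns the negative statements into guarantees for the Maximum Entropy Principle.

**Corollary 6.2.** *A model in equilibrium has no entropy loss if its attractor has an order in $[0,1]$. The same holds if the attractor has an order in $[0,\frac43]$ and finite mean length.*

For the code of a stochastic grammar, the Lagrange method always succeeds.

**Corollary 6.3.** *Let $Q$ be the distribution of a stochastic grammar with infinite language $L$, and let $\kappa=-\log Q$. For every $\lambda>\min\kappa$, the model of all distributions $P$ on $L$ with $\langle\kappa,P\rangle=\lambda$ contains a maximum entropy distribution. It has the form $Q^b/Z(b)$ with $b>\gamma$.*

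*Proof.* Suppose that $\sum Q(w)^\gamma\kappa(w)<\infty$. Then $\gamma>0$ and $Z(\gamma)<\infty$. So $Q^\gamma/Z(\gamma)$ is an ideal distribution of order $\gamma\le1$, contrary to Theorem 5.1.

Thus the sum diverges. By [11, Lemma A.2], the mean of $\kappa$ under $Q^b/Z(b)$ then takes every value in $]\min\kappa,\infty[$ as $b$ ranges over $]\gamma,\infty[$. For the value of $b$ which gives the mean $\lambda$, the adapted code is cost-stable and the distribution is consistent. Now apply [11, Corollary 4.2]. □

We end the section by looking beyond context-free grammars. In a *multiple context-free grammar* [16], each nonterminal generates tuples of strings of a fixed dimension, and $S$ has dimension 1. A rule forms the tuple of the parent by concatenating letters and components of the tuples of the children.

At order 0, ideal distributions now appear. Take five pairs of letters, and let $L$ consist of the strings in which the two letters of each pair occur equally often. This language is multiple context-free [10]. Its strings are the closed walks in $\mathbb Z^5$, so their number is of the order $10^nn^{-5/2}$ for even lengths $n$. Hence $P(w)\propto10^{-|w|}$ is ideal and has finite mean length.

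At order 1 the obstruction remains.

**Proposition 6.4.** *Consider a stochastic multiple context-free grammar in which every rule uses each component of each child exactly once, and every rule with fewer than two children contributes a letter. Its distribution $Q$ is not ideal.*

*Proof.* Call $X$ thick if it generates two different tuples with the same vector of lengths. All nodes below a thin node are thin. The total length increases strictly from child to parent, so the proofs of Lemma 3.2 and Lemma A.1(i) apply unchanged.

A thin $T$ of dimension $d$ generates at most $(n+1)^d$ tuples of total length $n$. By Hölder's inequality and Lemma A.1(i), there is an $a>1$ with
$$\sum_{|y|=n}W_T(y)^b\le C(n+1)^{d(1-b)}n^{-ab};\quad0<b\le1.$$
So $\sum_yW_T(y)^b$ is finite and continuous for $b$ near 1. If $S$ is thin, we are done.

Assume that $S$ is thick and $H(Q)<\infty$. For thick $Y$, Lemma 3.2 gives
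$$\Pr(N_Y\ge k\mid w)\le Ce^{-ck}/Q(w).$$
Hence the expectation of $N_Y$ is at most $C(1+H(Q))$. So the mean matrix $M$ of the branching process of thick nodes has spectral radius less than 1.

Reduce trees by collapsing their maximal thin subtrees. The sums of $\omega(\tau)^b$ over reduced trees with the various thick roots form the least non-negative solution of a polynomial system $x=\Psi_b(x)$. Its coefficients are non-negative and continuous at $b=1$. Moreover $\Psi_1(\mathbf 1)=\mathbf 1$, and the Jacobian at this point is $M$.

Choose a positive vector $v$ with $Mv<v$. For small $\varepsilon>0$ we have $\Psi_1(\mathbf 1+\varepsilon v)<\mathbf 1+\varepsilon v$, and the same inequality holds for some $b<1$. For this $b$ the least solution is finite. Its $S$-coordinate dominates $\sum Q(w)^b$, so $Q$ is not hyperbolic. □

## 7 Zipf's law

Hyperbolicity concerns only a subsequence of the ranks, whereas Zipf's law concerns all of them. For stochastic context-free grammars the two properties agree.

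**Theorem 7.1 (the Zipf–Mandelbrot law).** *Let $Q$ be the distribution of a stochastic context-free grammar with infinitely many sentences. Let $q_1\ge q_2\ge\cdots$ be its probabilities and $\gamma$ its abscissa of convergence. Then*
$$\lim_{i\to\infty}\frac{\log(1/q_i)}{\log i}=\frac1\gamma\in[1,\infty].$$
*The limit is 1 if and only if $H(Q)=\infty$.*

*Proof.* The last assertion follows from the first, Theorem 5.1 and [11, Theorem 8.2]. For $\gamma=0$ the first assertion is (2.4). So let $\gamma>0$. In view of (2.4), we must prove that
$$\liminf_{t\to\infty}\frac{\log\Omega(t)}t\ge\gamma .$$
Assume the contrary, and choose $b_1\in\,]b_0,\gamma[$ larger than this lower limit. By Lemma A.1(ii) and (2.6), every wild nonterminal is thick. We shall find $b<\gamma$ with $\sum W(w)^b<\infty$, which is impossible.

*Contexts of a fixed shape.* We claim that, for all $X$, $i$ and $j$,
$$\sum_{|u|=i,\,|v|=j}W_{XX}(u,v)^{b_1}\le1.\tag{7.17}$$
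Suppose not. Then $i+j>0$. Let $\omega_1,\dots,\omega_k$ be the positive values $W_{XX}(u,v)$ which occur in the sum.

Compose $m$ of these contexts and complete the result to a sentence. Since the shape $(i,j)$ is fixed, different sequences of contexts give different sentences. By (2.5), the probability of such a sentence is at least $c$ times the product of the $m$ weights. Summing over all sequences shows that $\sum_h\omega_h<1$. So $\sum_h\omega_h^{b}=1$ for some $b>b_1$.

Draw the $m$ contexts independently with probabilities $\omega_h^b$, and let $\mu>0$ be the mean of $\log(1/\omega_h)$. Fix $\varepsilon>0$. For large $m$, with probability at least $\frac12$, the product of the weights lies between $e^{-m(\mu+\varepsilon)}$ and $e^{-m(\mu-\varepsilon)}$. Hence
$$\Omega\big(m(\mu+\varepsilon)+C\big)\ge\tfrac12e^{bm(\mu-\varepsilon)}$$
for all large $m$. This gives $\liminf\log\Omega(t)/t\ge b>b_1$, a contradiction.

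*Polynomial bounds.* Define
$$A_N(b)=1+\sum_X\sum_{|y|\le N}W_X(y)^b+\sum_{Y\text{ wild}}\ \sum_{|uv|\le N}W_{SY}(u,v)^b .$$
For a set $U$ of nonterminals, let $A_N^U$ be the first of the two sums at $b=b_1$, computed from the trees whose labels all lie in $U$.

A tree with root $X$ has a node labelled $X$ with no further $X$ below it. Cutting there gives a context from $X$ to $X$, a rule, and at most two trees without the label $X$. Since $x\mapsto x^{b_1}$ is subadditive, (7.17) yields
$$A_N^U\le C(N+1)^2\Big(1+\max_{X\in U}A_N^{U\setminus\{X\}}\Big)^2 .$$
By induction on $U$, these sums grow at most polynomially in $N$. By (2.6), so does the sum over contexts. Thus $A_N(b_1)\le CN^D$ for some $D$.

For $b_2>\gamma$, the sequence $A_N(b_2)$ is bounded. For the trees this follows from (2.6). For the contexts it follows from Lemma 3.1 with $g=W^{b_2}/Z(b_2)$, a distribution with finite entropy.

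Put $\varepsilon=(b_1-b_0)/8$. Choose $\eta\in\,]0,1[$ with $\eta D\le\varepsilon$. Then choose $b_2>\gamma$ so close to $\gamma$ that $b=\eta b_1+(1-\eta)b_2<\gamma$. We have $b>b_1$, and Hölder's inequality gives
$$A_N(b)\le CN^\varepsilon.\tag{7.18}$$

*Long sentences.* Let $N<|w|\le2N$. A tree with $k\ge1$ wild nodes has at most $2k$ leaves once its maximal tame subtrees are collapsed. So a tree for $w$ either has at least $\frac12\sqrt N$ wild nodes, or has a maximal tame subtree whose yield has length at least $\sqrt N$. Let $W'(w)$ and $W''(w)$ be the total weights of the trees of these two kinds. Then $W^b\le(W')^b+(W'')^b$.

By Lemma 3.2, $W'(w)\le Ce^{-c\sqrt N}$. Therefore
$$\sum_{N<|w|\le2N}W'(w)^b\le Ce^{-c(b-b_1)\sqrt N}A_{2N}(b_1).$$

A tree of the second kind is cut at the wild parent of the long tame subtree. This gives a context with a wild open leaf, a rule, the tame subtree and its sibling. By Lemma A.1(i), $W_T(y)\le C/|y|$. Using subadditivity, (2.7) and (7.18), we get
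$$\sum_{N<|w|\le2N}W''(w)^b\le CA_{2N}(b)^2\sum_{T\text{ tame}}\ \sum_{|y|\ge\sqrt N}W_T(y)^b\le CN^{2\varepsilon-(b-b_0)/2}\le CN^{-2\varepsilon}.$$

Both bounds are summable over $N=1,2,4,\dots$. Hence $\sum W(w)^b<\infty$ with $b<\gamma$, the desired contradiction. □

For a stochastic context-free grammar, then, Zipf's law with exponent 1, hyperbolicity and infinite entropy are one and the same property. Section 9 of [11] allows for languages with finite as well as infinite entropy. Our results show that a stochastic context-free source obeys Zipf's law only in the second way. To reach the first, one can let the number and weight of the readings of an ambiguous sentence act on its frequency non-linearly, as in Theorem 6.1. One can also maximize entropy on a language with discontinuous constituents, as in the example before Proposition 6.4.

We have not proved that the lower bound $c/(i\log^{3/2}i)$ holds for all ranks, only that it holds infinitely often. Nor have we determined which orders other than 0 and 1 in the interval $[0,1]$ admit ideal distributions for multiple context-free grammars.

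## A The length series of a nonterminal

We use the following form of the asymptotics of algebraic functions, cf. [9, Theorem VII.8]. If $\sum m_nz^n$ is algebraic with radius of convergence 1, then
$$m_n=n^{-a}\big(g(n)+o(1)\big),\qquad g(n)=\sum_{j=1}^kc_j\zeta_j^n,\tag{A.19}$$
for some real $a$, distinct complex numbers $\zeta_j$ of modulus 1, and non-zero constants $c_j$.

**Lemma A.1.** *Let $X$ be a nonterminal of a stochastic grammar, and put $m_n=\sum_{|y|=n}W_X(y)$.*

(i) *There is an $a>1$ with $m_n=O(n^{-a})$.*

(ii) *If $X$ is thin and $\gamma_X>0$, then $\sum_yW_X(y)^{\gamma_X}=\infty$. Moreover, for all large $t$, at least $ce^{\gamma_Xt}$ strings $y$ satisfy $W_X(y)\ge e^{-t}$.*

*Proof.* The length series of the nonterminals vanish at $z=0$ and satisfy a polynomial system with one equation for each nonterminal. The derivatives of the right sides with respect to the unknowns vanish at the origin. The solution is therefore a non-singular one, and the series are algebraic.

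Since $\sum m_n=1$, the radius of convergence is at least 1. If it exceeds 1, then (i) is clear. A thin $X$ has $\gamma_X\le0$ in that case, so (ii) is void.

Otherwise (A.19) applies. The function $g$ is bounded, and the averages of $|g(n)|^2$ converge to $\sum|c_j|^2>0$. So $|g(n)|\ge c$ on a set of positive lower density. Thus $m_n\le Cn^{-a}$ for all $n$, and $m_n\ge cn^{-a}$ on a set of positive lower density. Summability forces $a>1$, which proves (i).

If $X$ is thin, the positive numbers $m_n$ are exactly the positive values of $W_X$. The two bounds show that $\gamma_X=1/a$ and that $\sum m_n^{1/a}=\infty$. They also show that $m_n\ge e^{-t}$ for at least $ce^{t/a}$ values of $n$ when $t$ is large. □

## References

[1] S. Abney, D. McAllester and F. Pereira, "Relating probabilistic grammars and automata," *Proc. 37th Annual Meeting of the ACL*, pp. 542–549, 1999.

[2] M. Aizenman and C. M. Newman, "Tree graph inequalities and critical behavior in percolation models," *J. Stat. Phys.*, vol. 36, pp. 107–143, 1984.

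[3] C. Banderier and M. Drmota, "Formulae and asymptotics for coefficients of algebraic functions," *Combin. Probab. Comput.*, vol. 24, pp. 1–53, 2015.

[4] V. V. Bochkarev and E. Yu. Lerner, "Strong power and subexponential laws for an ordered list of trajectories of a Markov chain," *Electron. J. Linear Algebra*, vol. 27, 2014.

[5] A. Bovier, J. Fröhlich and U. Glaus, "Branched polymers and dimensional reduction," in *Critical Phenomena, Random Systems, Gauge Theories*, Amsterdam: North-Holland, 1986.

[6] Z. Chi, "Statistical properties of probabilistic context-free grammars," *Comput. Linguist.*, vol. 25, pp. 131–160, 1999.

[7] B. Conrad and M. Mitzenmacher, "Power laws for monkeys typing randomly: the case of unequal probabilities," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1403–1414, 2004.

[8] P. Flajolet, "Analytic models and ambiguity of context-free languages," *Theoret. Comput. Sci.*, vol. 49, pp. 283–309, 1987.

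[9] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge: Cambridge University Press, 2009.

[10] K. Gebhardt, F. Meunier and S. Salvati, "$O_n$ is an $n$-MCFL," arXiv:2012.12100.

[11] P. Harremoës and F. Topsøe, "Maximum entropy fundamentals," *Entropy*, vol. 3, pp. 191–226, 2001.

[12] S. Hart, "A note on the edges of the $n$-cube," *Discrete Math.*, vol. 14, pp. 157–163, 1976.

[13] M. Kracht, "Some remarks on Zipf's law," manuscript.

[14] W. Kuich, "On the entropy of context-free languages," *Inform. Control*, vol. 16, pp. 173–200, 1970.

[15] B. B. Mandelbrot, "On the theory of word frequencies and on related Markovian models of discourse," in *Structure of Language and its Mathematical Aspects*, American Mathematical Society, 1961.

[16] H. Seki, T. Matsumura, M. Fujii and T. Kasami, "On multiple context-free grammars," *Theoret. Comput. Sci.*, vol. 88, pp. 191–229, 1991.

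[17] N. A. Smith and M. Johnson, "Weighted and probabilistic context-free grammars are equally expressive," *Comput. Linguist.*, vol. 33, pp. 477–491, 2007.
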